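\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}[theorem]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ord}{ord}

\title{Vector-output ReLU Network Problems are Semidefinite Programs\\
up to Two Outputs or Rank Four, and No Further}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when training a two-layer vector-output ReLU network with weight decay is a semidefinite program (SDP). Sahiner, Ergen, Pauly and Pilanci gave a finite-dimensional convex bi-dual of this problem, with a regularizer defined through convex hulls that have no explicit description. We replace it by an explicit SDP, which is exact for networks with two outputs on arbitrary data, and for any number of outputs on data of rank at most four. For a fixed rank, its size is polynomial in the number of samples and a condition number of the data. We then show that both thresholds are optimal. With three outputs and five orthonormal samples, no SDP of any size represents the training problem, and the same holds with high probability for large random datasets in dimension five or more. The positive result rests on a finite convergence theorem for copositive matrices with at most two nonpositive eigenvalues.
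\end{abstract}

\section{Introduction}

In this paper, we ask what kind of convex program a vector-output ReLU network is. For a single output, training a wide two-layer network is a second-order cone program \citep{pilanci2020neural}. For $c$ outputs, the main theorem of \citet{sahiner2021vector} still gives a convex program in finitely many variables. However, its penalty is a sum of cone-constrained nuclear norms, and evaluating one of these norms is itself a copositive problem. We show that these norms can be replaced by finitely many linear matrix inequalities, for every data matrix of rank $r$, if and only if
\[
c\le 2\qquad\text{or}\qquad r\le 4 .
\]
In particular, two-output networks are SDPs in every dimension, although they contain the classical obstruction to semidefinite descriptions of copositivity, the Horn matrix.

\subsection{Related work}

Later work has refined the theorem of \citet{sahiner2021vector} in several ways. \citet{shenouda2024variation} lowered the sufficient width for $n$ samples from $nc+1$ to $\min(nc,n^2)$. \citet{mishkin2022fast} obtained second-order cone programs for vector outputs with a one-versus-all formulation, which changes the regularizer. Closest to our question, \citet{prakhya2025convex} gave an exact completely positive formulation of polynomial dimension, together with a semidefinite relaxation whose tightness they studied experimentally. Exact SDPs are available for polynomial activations \citep{bartan2021neural}. For ReLU networks with weight decay, we know of no earlier exact SDP for $c\ge2$ on data of arbitrary rank, and of no earlier impossibility result.

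Our positive result builds on work in copositive optimization. A copositive matrix of order at most four is the sum of a positive semidefinite and a nonnegative matrix \citep{diananda1962}. \citet{anstreicher2010} combined this fact with triangulations to describe quadratic problems over low-dimensional polytopes, and our case $r\le4$ is an application of their idea. In higher dimensions, simplicial partitions are a standard test for copositivity \citep{bundfuss2008,sponsel2012}. Their termination guarantee concerns a single \emph{strictly} copositive matrix. An exact SDP needs one partition that works for a whole family of matrices, including those on the boundary of the cone, and this is what we prove for two outputs.

Our negative result uses the sum-of-squares obstruction of \citet{scheiderer2018}, in the form given by \citet{fawzi2021} on the basis of cone factorizations \citep{gouveia2013}. \citet{bodirsky2022} proved that the copositive cone of order five has no semidefinite representation, and we borrow their strategy of reducing to sums of squares with fractional exponents. Their theorem does not cover three outputs, which reach only a $12$-dimensional family in that $15$-dimensional cone. We therefore need a different family of test forms.

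\subsection{Contributions}
\begin{itemize}
\item We give an exact semidefinite bi-dual of the training problem when the labels have rank at most two or the data have rank at most four (Theorem~\ref{thm:sdp}). The result extends to three-class softmax classification and to convolutional networks with average pooling.
\item We show that an explicit subdivision of the orthant certifies every member of a compact family of copositive matrices with at most two nonpositive eigenvalues (Theorem~\ref{thm:thin}).
\item We show that for every $c\ge3$ and $r\ge5$ there are data, including whitened and typical random data, for which no semidefinite formulation exists (Theorem~\ref{thm:no}).
\end{itemize}

\section{Preliminaries}

Given data $X\in\R^{n\times d}$, labels $Y\in\R^{n\times c}$ and $\beta>0$, the training problem with $m$ neurons is
\begin{equation}\label{eq:primal}
p^*=\min_{u_j\in\R^d,\ v_j\in\R^c}\ \frac12\Big\|\sum_{j=1}^m (Xu_j)_+v_j^\top-Y\Big\|_F^2+\frac\beta2\sum_{j=1}^m\big(\|u_j\|_2^2+\|v_j\|_2^2\big).
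\end{equation}
We assume $m\ge nc+1$ throughout. Projecting the $u_j$ onto the row space of $X$ does not increase the objective, so we may also assume $d=r:=\rank(X)\ge1$. Let $D_1,\dots,D_P$ be the activation patterns $\mathrm{diag}(\mathbf 1_{Xu\ge0})$, and put
\[
\cZ:=\{Z\in\R^{n\times c}:\ \|Z^\top(Xu)_+\|_2\le\|u\|_2\ \text{ for all }u\}.
\]
The result that we improve is the following.

\medskip\noindent\textbf{Theorem} \citep{sahiner2021vector}. \textit{Let $\|\cdot\|_{\mathcal K_i,*}$ be the gauge of the set
$\mathcal K_i=\conv\{ug^\top:(2D_i-I)Xu\ge0,\ \|ug^\top\|_*\le1\}$. Then}
\begin{align}
p^*&=\max_{Z\in\beta\cZ}\ \langle Z,Y\rangle-\frac12\|Z\|_F^2\label{eq:dual}\\
&=\min_{V_i}\ \frac12\Big\|\sum_{i=1}^PD_iXV_i-Y\Big\|_F^2+\beta\sum_{i=1}^P\|V_i\|_{\mathcal K_i,*}.\label{eq:bidual}
\end{align}

Let $\Omega(F)$ be the least value of $\frac12\sum_j(\|u_j\|_2^2+\|v_j\|_2^2)$ over networks with output $F$. Balancing each neuron and applying Carath\'eodory's theorem shows that $\Omega$ is the gauge of the compact convex set $\conv\{(Xu)_+v^\top:\|u\|_2,\|v\|_2\le1\}$. The polar of this set is $\cZ$, so
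\begin{equation}\label{eq:omega}
\Omega(F)=\sup_{Z\in\cZ}\langle Z,F\rangle,\qquad p^*=\min_F\ \frac12\|F-Y\|_F^2+\beta\,\Omega(F).
\end{equation}

A \emph{spectrahedral shadow} is an affine image of a set $\{w:\cM(w)\succeq0\}$, where $\cM$ is an affine map into symmetric matrices. For fixed $X$, $c$ and $\beta$, a \emph{semidefinite formulation} of the training problem is such a map $\cM$ with
\begin{equation}\label{eq:formulation}
p^*(Y)=\inf_{s,w}\{s:\ \cM(Y,s,w)\succeq0\}\qquad\text{for all }Y\in\R^{n\times c}.
\end{equation}
Its size and its real coefficients may depend on $X$, $c$ and $\beta$ in any way.

A symmetric matrix $A$ is \emph{copositive} if $\xi^\top A\xi\ge0$ for all $\xi\ge0$. It is \emph{SPN} if $A=S+N$ with $S\succeq0$ and $N\ge0$ entrywise. Every SPN matrix is copositive, and the converse holds in order at most four \citep{diananda1962}. Dually, in these orders every nonnegative positive semidefinite matrix equals $\Xi\Xi^\top$ for some $\Xi\ge0$.

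\subsection{Warm-Up: A Single Activation Region}

Suppose that the columns of $G\in\R^{r\times r}$ lie in one closed region of the arrangement of hyperplanes orthogonal to the rows of $X$, and let $H=(XG)_+$. Then $(XG\xi)_+=H\xi$ for $\xi\ge0$. On the cone generated by $G$, the constraint defining $\cZ$ therefore says that
\begin{equation}\label{eq:cop}
G^\top G-H^\top ZZ^\top H\quad\text{is copositive.}
\end{equation}
If $G$ is invertible, this matrix is positive definite on the kernel of $Z^\top H$. Hence it has at most $\rank(Z)\le c$ nonpositive eigenvalues. This is how the number of outputs enters our analysis.

Passing to simplicial cones is necessary even in low dimension. \citet{sahiner2021vector} relax $\conv\{uu^\top:Xu\ge0\}$ to $\{U\succeq0:XUX^\top\ge0\}$ and state that the two sets agree for $d\le4$. This holds for simplicial cones, but not for all cones. Let the rows of $X$ be $(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5,\cos\frac\pi5)$ for $j=1,\dots,5$. Then $Xu\ge0$ implies $u_1^2+u_2^2\le u_3^2$, so $U=\mathrm{diag}(0.8,0.8,1)$ is not in the first set. It is in the second, because $0.8<\cos\frac\pi5$.

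\section{Strong Semidefinite Duality}

\subsection{An Exact Semidefinite Bi-dual}

We define a subdivision $\cT_L$ of $\R^r$ into simplicial cones for each integer $L\ge1$.
\begin{enumerate}
\item Triangulate each closed region of the arrangement, using its own extreme rays. This gives $\cT_1$. Represent each cone by a matrix $G$ of unit generators, and let $\kappa$ be the largest condition number of the matrices $G^\top G$.
\item Cut each cone $\{G\xi:\xi\ge0\}$ of $\cT_1$ along the hyperplanes
\[
\xi_j=\frac aL(\xi_j+\xi_k),\qquad 1\le j<k\le r,\quad a=1,\dots,L-1,
\]
and triangulate the pieces. This gives $\cT_L$.
\end{enumerate}
Let $G_1,\dots,G_T\in\R^{r\times r}$ generate the cones of $\cT_L$, and put $H_i=(XG_i)_+$. With the triangulations of Appendix~\ref{app:count}, we have $T\le2^rn^{r-1}$ for $L=1$, and $T\le4^r(r^2nL)^{r-1}$ in general.

\begin{theorem}\label{thm:sdp}
There is a constant $C_r$, depending only on $r$, with the following property. Suppose that either
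\begin{enumerate}
\item[(i)] $r\le4$ and $L=1$, or
\item[(ii)] $\rank(Y)\le2$ and $L\ge(2\kappa)^{C_r}$.
\end{enumerate}
Then, for all $\beta>0$,
\begin{equation}\label{eq:sdp}
\begin{aligned}
p^*=\min_{U_i,V_i,W_i}\quad&\frac12\Big\|\sum_{i=1}^TH_iV_i-Y\Big\|_F^2+\frac\beta2\sum_{i=1}^T\Big(\tr(G_iU_iG_i^\top)+\tr(W_i)\Big)\\
\mathrm{s.t.}\quad&\begin{bmatrix}U_i&V_i\\V_i^\top&W_i\end{bmatrix}\succeq0,\qquad U_i\ge0,\qquad i=1,\dots,T,
\end{aligned}
\end{equation}
where $U_i\in\R^{r\times r}$, $V_i\in\R^{r\times c}$ and $W_i\in\R^{c\times c}$.
\end{theorem}

The subdivision depends on neither $Y$ nor $\beta$. Writing the squared loss as a Schur complement, we thus obtain a semidefinite formulation whenever $r\le4$ or $c\le2$. Like (\ref{eq:bidual}), the program fits a sum of local linear models. Each penalty is now the usual semidefinite form of a nuclear norm, with the single additional constraint $U_i\ge0$.

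For a fixed rank, the size is polynomial in $n$ and $c$ in case (i), and in $n$, $c$ and $\kappa$ in case (ii). The exponent $C_r$ comes from quantifier elimination, and we do not estimate it.

\begin{remark}
The second step of the subdivision cannot be omitted in case (ii). The Horn matrix $A$, the circulant with first row $(1,-1,1,1,-1)$, is copositive but not SPN \citep{hall1963}. Let $Z\in\R^{5\times2}$ have rows $\sqrt2(\cos\frac{2\pi j}5,\sin\frac{2\pi j}5)$. Then $A+ZZ^\top$ is strictly diagonally dominant with negative off-diagonal entries, so (\ref{eq:section}) below gives $Z\in\cZ$ for $X=(A+ZZ^\top)^{-1/2}$. Choose $U\succeq0$, $U\ge0$ with $\langle A,U\rangle<0$, and let $Y=UZ+\beta Z$. On the cone generated by $X^{-1}$, use the block $(U,UZ,Z^\top UZ)$, and set all other blocks to zero. The objective of (\ref{eq:sdp}) then equals that of (\ref{eq:dual}) at $\beta Z$ plus $\frac\beta2\langle A,U\rangle$, which is less than $p^*$.
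\end{remark}

\subsection{Recovering the Network Weights}

Suppose that an optimal solution of (\ref{eq:sdp}) has $U_i=\Xi_i\Xi_i^\top$ with $\Xi_i\ge0$, as it always does in case (i). The semidefinite constraint implies that $B_i=\Xi_i^\dagger V_i$ satisfies $\Xi_iB_i=V_i$ and $B_i^\top B_i\preceq W_i$. Hence the columns of the $G_i\Xi_i$ and the rows of the $B_i$ are the two layers of an optimal network. Carath\'eodory's theorem reduces its width to $nc+1$.

Case (ii) needs a second, smaller-block SDP. The optimal output $F^*$ is unique by strict convexity, and its rows lie in the row space of $Y$. By (\ref{eq:omega}), $Z=(Y-F^*)/\beta$ lies in $\cZ$, has rank at most two, and satisfies $\|Z^\top(Xu)_+\|_2=\|u\|_2$ at every neuron $u$ of an optimal network. The proof of Theorem~\ref{thm:sdp} shows that on each cone of $\cT_L$ the matrix (\ref{eq:cop}) can be written as $S+N$. Its nonnegative zeros are the union of the cones
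\[
\{\xi\ge0:\ S\xi=0,\ \mathrm{supp}(\xi)\subseteq J\},\qquad J\subseteq\{1,\dots,r\}\text{ with }N_{JJ}=0 .
\]
The form vanishes on the span of each such cone, so each has dimension at most two. Solving (\ref{eq:sdp}) over these cones again gives $p^*$. The new blocks $U_i$ have order at most two, and they factor as above.

\section{Neural networks between semidefinite and copositive programs}

\subsection{Copositive matrices with two nonpositive eigenvalues}

Call a finite set $\cG\subset\R^r_+$ \emph{$\delta$-thin} if
\begin{equation}\label{eq:thin}
|g_ih_j-g_jh_i|\le\delta\,(g_i+g_j)(h_i+h_j)\qquad\text{for all }g,h\in\cG\text{ and all }i,j .
\end{equation}
In words, each ratio $g_i/(g_i+g_j)$ varies by at most $\delta$ on $\cG$. This is stronger than a small angular diameter, since it also constrains the ratio of two small coordinates. In the coordinates $\xi$, the generators of a cone of $\cT_L$ form a $(1/L)$-thin set.

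\begin{theorem}\label{thm:thin}
Let $\cA$ be a compact set of copositive $r\times r$ matrices, each with at most two nonpositive eigenvalues. Then there is $\delta>0$ such that $E^\top AE$ is SPN for every $A\in\cA$ and every nonnegative matrix $E$ whose columns form a $\delta$-thin set.
\end{theorem}

The matrices in $\cA$ may have zeros in the orthant, even segments of zeros, and the zeros may move with the matrix. The proof is an induction which sets aside one coordinate for each kernel direction. No thinness is available in these coordinates, but the eigenvalue bound ensures that there are never more than two of them.

\subsection{Three outputs and spike-free data matrices}

The next theorem shows that with three outputs, neither (\ref{eq:sdp}) nor any other SDP is exact in general.

\begin{theorem}\label{thm:no}
Let $c\ge3$. Suppose that $X$ has five linearly independent rows whose inverse Gram matrix has no positive off-diagonal entry. Then $\cZ$ is not a spectrahedral shadow, and for every $\beta>0$ the training problem has no semidefinite formulation.
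\end{theorem}

The hypothesis makes the five rows a spike-free matrix in the terminology of \citet{sahiner2021vector}. It holds for all whitened data, $XX^\top=I$, with $n\ge5$. It also holds whenever five rows have a Gram matrix close to $I+\mathbf 1\mathbf 1^\top$. Consequently, if the samples are drawn independently from a fixed positive density on $\R^d$ with $d\ge5$, the hypothesis fails with probability exponentially small in $n$. Taking $X=I_r$ and combining the result with Theorem~\ref{thm:sdp}, we obtain the classification in Table~\ref{tab}.

\begin{corollary}
The training problem with $c$ outputs has a semidefinite formulation for every data matrix of rank $r$ if and only if $c\le2$ or $r\le4$.
\end{corollary}

\begin{table}[tbh]
\caption{Exact formulations of two-layer ReLU training with weight decay. The first row is due to \citet{pilanci2020neural}.}\label{tab}
\begin{center}
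\begin{tabular}{lcc}
&\textbf{Rank $r\le4$}&\textbf{Rank $r\ge5$}\\\hline
$c=1$&second-order cone program&second-order cone program\\
$c=2$&SDP with $\mathcal O(n^{r-1})$ blocks&SDP with $n^{r-1}(2\kappa)^{\mathcal O_r(1)}$ blocks\\
$c\ge3$&SDP with $\mathcal O(n^{r-1})$ blocks&no SDP in general\\\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}

We turned the convex bi-dual of vector-output ReLU training into an explicit SDP for two outputs and for data of rank at most four, and proved that no other pair of rank and output dimension allows this for all data. Two questions remain open. The first is whether the dependence on $\kappa$ can be removed, since our bound for two outputs is polynomial in $\kappa$ but not in the bit length of the data. The second is to classify the individual data matrices of rank at least five that admit a semidefinite formulation with three or more outputs.

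\begin{thebibliography}{99}
\bibitem[Anstreicher and Burer(2010)]{anstreicher2010}
K.~M. Anstreicher and S.~Burer. Computable representations for convex hulls of low-dimensional quadratic forms. \emph{Mathematical Programming}, 124, 2010.

\bibitem[Bartan and Pilanci(2021)]{bartan2021neural}
B.~Bartan and M.~Pilanci. Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time. arXiv:2101.02429, 2021.

\bibitem[Bochnak et~al.(1998)]{bochnak1998}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem[Bodirsky et~al.(2022)]{bodirsky2022}
M.~Bodirsky, M.~Kummer, and A.~Thom. Spectrahedral shadows and completely positive maps on real closed fields. arXiv:2206.06312, 2022.

\bibitem[Bundfuss and D\"ur(2008)]{bundfuss2008}
S.~Bundfuss and M.~D\"ur. Algorithmic copositivity detection by simplicial partition. \emph{Linear Algebra and its Applications}, 428, 2008.

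\bibitem[Diananda(1962)]{diananda1962}
P.~H. Diananda. On non-negative forms in real variables some or all of which are non-negative. \emph{Proceedings of the Cambridge Philosophical Society}, 58, 1962.

\bibitem[Fawzi(2021)]{fawzi2021}
H.~Fawzi. The set of separable states has no finite semidefinite representation except in dimension $3\times2$. \emph{Communications in Mathematical Physics}, 386, 2021.

\bibitem[Gouveia et~al.(2013)]{gouveia2013}
J.~Gouveia, P.~A. Parrilo, and R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 38, 2013.

\bibitem[Hall and Newman(1963)]{hall1963}
M.~Hall and M.~Newman. Copositive and completely positive quadratic forms. \emph{Proceedings of the Cambridge Philosophical Society}, 59, 1963.

\bibitem[Mishkin et~al.(2022)]{mishkin2022fast}
A.~Mishkin, A.~Sahiner, and M.~Pilanci. Fast convex optimization for two-layer ReLU networks: Equivalent model classes and cone decompositions. In \emph{ICML}, 2022. arXiv:2202.01331.

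\bibitem[Pilanci and Ergen(2020)]{pilanci2020neural}
M.~Pilanci and T.~Ergen. Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks. In \emph{ICML}, 2020.

\bibitem[Prakhya et~al.(2025)]{prakhya2025convex}
K.~Prakhya, T.~Birdal, and A.~Yurtsever. Convex formulations for training two-layer ReLU neural networks. In \emph{ICLR}, 2025. arXiv:2410.22311.

\bibitem[Sahiner et~al.(2021)]{sahiner2021vector}
A.~Sahiner, T.~Ergen, J.~Pauly, and M.~Pilanci. Vector-output ReLU neural network problems are copositive programs: Convex analysis of two layer networks and polynomial-time algorithms. In \emph{ICLR}, 2021. arXiv:2012.13329.

\bibitem[Scheiderer(2018)]{scheiderer2018}
C.~Scheiderer. Spectrahedral shadows. \emph{SIAM Journal on Applied Algebra and Geometry}, 2, 2018.

\bibitem[Shenouda et~al.(2024)]{shenouda2024variation}
J.~Shenouda, R.~Parhi, K.~Lee, and R.~D. Nowak. Variation spaces for multi-output neural networks: Insights on multi-task learning and network compression. \emph{Journal of Machine Learning Research}, 25, 2024.

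\bibitem[Sponsel et~al.(2012)]{sponsel2012}
J.~Sponsel, S.~Bundfuss, and M.~D\"ur. An improved algorithm to test copositivity. \emph{Journal of Global Optimization}, 52, 2012.
\end{thebibliography}

\appendix
\section{Appendix}

We use the following standard facts of semialgebraic geometry \citep{bochnak1998}. Sets defined by first-order formulas over the real field are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is smooth outside a finite set and grows at most polynomially at infinity. As $t\downarrow0$, it either vanishes identically or is asymptotic to $at^\gamma$ with $a\ne0$ and $\gamma\in\mathbb Q$. In a semialgebraic family of such functions only finitely many exponents $\gamma$ occur, because they are slopes of Newton polygons of equations of bounded degree.

\subsection{Note on the Number of Cones}\label{app:count}

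We triangulate a pointed polyhedral cone by choosing an extreme ray, recursively triangulating the facets that do not contain it, and joining the results to the ray. The number of simplicial cones is at most the number of complete flags of faces.

In an arrangement of $h$ hyperplanes in $\R^r$ with intersection $\{0\}$, the linear spans of the faces in a flag are determined by an ordered list of $r-1$ hyperplanes. Given the spans, there are at most two choices for each face once the preceding face is known. So there are at most $2^rh^{r-1}$ flags. We apply this with $h\le n$ in the first step of the subdivision, and with $h\le r+\binom r2(L-1)\le r^2L$ in the second.

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:sdp}}

We use Theorem~\ref{thm:thin}, which is proved independently below. Let $\Omega_L(F)$ be the infimum of $\frac12\sum_i(\tr(G_iU_iG_i^\top)+\tr W_i)$ over feasible points of (\ref{eq:sdp}) with $\sum_iH_iV_i=F$.

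\begin{lemma}\label{lem:relax}
We have $\Omega_L\le\Omega$. If all the matrices $Q_i=G_i^\top G_i-H_i^\top ZZ^\top H_i$ are SPN, then $\Omega_L(F)\ge\langle Z,F\rangle$ for all $F$.
\end{lemma}

\begin{proof}
Assign each neuron of a network to a cone containing it, and write $u_j=G_i\xi_j$ with $\xi_j\ge0$. Let the $i$th block be the sum of $(\xi_j;v_j)(\xi_j;v_j)^\top$ over the neurons assigned to cone $i$. This point is feasible, with the same output and penalty as the network.

For the second claim, let $M_i=H_i^\top Z$. Every feasible block satisfies
\[
\tr(G_iU_iG_i^\top)+\tr W_i-2\langle Z,H_iV_i\rangle
=\langle Q_i,U_i\rangle+\tr\left(\begin{bmatrix}M_i\\-I\end{bmatrix}^\top\begin{bmatrix}U_i&V_i\\V_i^\top&W_i\end{bmatrix}\begin{bmatrix}M_i\\-I\end{bmatrix}\right)\ge0 .
\]
Now sum over $i$.
\end{proof}

In case (i), the matrices $Q_i$ are copositive of order at most four for every $Z\in\cZ$, by (\ref{eq:cop}). They are therefore SPN. Lemma~\ref{lem:relax} and (\ref{eq:omega}) give $\Omega_1=\Omega$, which proves (\ref{eq:sdp}).

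For case (ii), let $\cA_\kappa$ be the set of copositive matrices $\Gamma-MM^\top$ with $I\preceq\Gamma\preceq\kappa I$ and $M\in\R^{r\times2}$. The diagonal of a copositive matrix is nonnegative, so $M$ is bounded and $\cA_\kappa$ is compact. Its members have at most two nonpositive eigenvalues. Let $\delta(\kappa)$ be the supremum of those $\delta\in(0,1]$ for which the conclusion of Theorem~\ref{thm:thin} holds for $\cA_\kappa$ and all square matrices $E$. This function on $[1,\infty)$ is positive by Theorem~\ref{thm:thin}. It is nonincreasing, and it is semialgebraic because its definition is first-order. Hence $1/\delta(\kappa)<(2\kappa)^{C_r}$ for some $C_r$.

Let $Z\in\cZ$ have rank at most two, and let $G$ generate a cone of $\cT_1$. The matrix $A$ in (\ref{eq:cop}), divided by the least eigenvalue of $G^\top G$, lies in $\cA_\kappa$. Each cone of $\cT_L$ inside this cone has $G_i=GE$ and $H_i=HE$, where the columns of $E\ge0$ are $(1/L)$-thin. Since $1/L<\delta(\kappa)$, the matrix $Q_i=E^\top AE$ is SPN.

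Finally, let $\Pi$ be the orthogonal projector onto the row space of $Y$. If $Z\in\cZ$, then $Z\Pi\in\cZ$ has rank at most two. For every $F$ with $F=F\Pi$, Lemma~\ref{lem:relax} therefore gives
\[
\Omega_L(F)\ge\sup_{Z\in\cZ}\langle Z\Pi,F\rangle=\Omega(F).
\]
Replacing $(V_i,W_i)$ by $(V_i\Pi,\Pi W_i\Pi)$ preserves feasibility and does not increase the objective of (\ref{eq:sdp}). So only such $F$ need be considered, and the value of the program is at least $p^*$. An optimal network gives a feasible point of value $p^*$. \qed

\subsubsection{Proof of Theorem~\ref{thm:thin}}

We identify symmetric matrices with quadratic forms and write $Q(g,h)=g^\top Qh$ and $Q(g)=Q(g,g)$. A form $Q$ is \emph{SPN on} a finite set $\cG$ if the matrix $[Q(g,h)]_{g,h\in\cG}$ is SPN. Equivalently, there are vectors $\phi(g)$ in a Euclidean space with
\[
\langle\phi(g),\phi(h)\rangle\le Q(g,h)\qquad\text{for all }g,h\in\cG .
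\]
This property passes from $\cG$ to any finite set of nonnegative combinations of its elements. It is also preserved when we add to $Q$ the square of a linear form, or the product of two linear forms that are nonnegative on $\cG$.

If Theorem~\ref{thm:thin} failed, compactness would give a sequence contradicting the case $k=0$ of the next lemma. We suppress the index of the sequence and mark limits by a bar. A quantity is \emph{fixed} if it does not depend on the index.

\begin{lemma}\label{lem:main}
Let $r\ge0$ and $k\in\{0,1,2\}$. Consider a sequence of quadratic forms
\[
Q(x,y)=q(x)-2\sum_{a=1}^kx_a\ell_a(y)+A(y),\qquad x\in\R^k,\ y\in\R^r,
\]
which are nonnegative on $\R^k_+\times\R^r_+$, and a sequence of $\delta$-thin sets $\cG\subset\R^r_+$. Suppose that $\delta\to0$ and $A\to\bar A$, where $\bar A$ has at most $2-k$ nonpositive eigenvalues. Then, for infinitely many indices, $Q$ is SPN on the set formed by the $k$ coordinate vectors of the $x$-space and the vectors $(0,g)$, $g\in\cG$.
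\end{lemma}

Note that $q$ and the linear forms $\ell_a$ are not assumed to be bounded.

\begin{proof}
Call the statement $\mathsf S(r,k)$. We use induction on $r$, and for each $r$ on $k$. We pass to subsequences freely.

\medskip\noindent\textbf{Normalization.}
Delete the zero vector from $\cG$. If $\cG$ is then empty, as it is for $r=0$, the claim holds because copositive matrices of order at most two are SPN. Otherwise scale its elements so that $\|g\|_1=1$. Summing (\ref{eq:thin}) over $j\ne i$ gives $|g_i-h_i|\le r\delta$. We may thus assume that the elements of $\cG$ converge uniformly to a single vector $\bar g\ge0$ with $\|\bar g\|_1=1$.

If the coefficient of $x_a^2$ vanishes, then the corresponding row of $Q$ is nonnegative, and $\mathsf S(r,k-1)$ applies to the remaining variables. So we may rescale $x$ to make these coefficients equal to one. Nonnegativity of $Q$ then gives, for a fixed $C$,
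\begin{equation}\label{eq:upper}
\ell_a(y)\le\sqrt{A(y)}\le C\|y\|_1\qquad\text{for }y\ge0 .
\end{equation}
We will repeatedly use that it is enough to prove the conclusion after raising coefficients of the $\ell_a$, or lowering the coefficient of $x_1x_2$.

\medskip\noindent\textbf{Localization.}
Fix $\epsilon>0$, and use the vectors $\bar g+\epsilon e_i$, $i=1,\dots,r$, as a new basis of the $y$-space. The new coordinates of $g\in\cG$ are
\[
g'=\frac1\epsilon\Big(g-\frac{\bar g}{1+\epsilon}\Big)\longrightarrow\frac{\bar g}{1+\epsilon}.
\]
If $\bar g_i>0$, then $g'_i$ has a positive limit. If $\bar g_i=0$, then $g'_i=g_i/\epsilon\ge0$. The new sets are again $o(1)$-thin. Indeed, (\ref{eq:thin}) is unchanged when $\bar g_i=\bar g_j=0$. For any other pair, its left side tends to zero while the two sums on the right stay away from zero.

We may therefore replace the orthant by an arbitrarily narrow fixed cone around $\bar g$. In particular, once $\mathsf S(r,k)$ is proved, it also holds \emph{locally}: $Q$ need only be nonnegative for $x\ge0$ and for $y$ in a fixed neighborhood of $\bar g$ in $\R^r_+$.

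\medskip
Cases 1--3 treat $k\le1$, and Cases 4 and 5 treat $k=2$. The limit $\bar A$ is copositive, so $\bar A(\bar g)\ge0$.

\medskip\noindent\textbf{Case 1: $k\le1$ and $\bar g\in\ker\bar A$.}
Choose $i$ with $\bar g_i>0$ and regard $y_i$ as an additional $x$-variable. The hyperplane $y_i=0$ is complementary to the kernel vector $\bar g$, so the restriction of $\bar A$ to it has one fewer nonpositive eigenvalue. Deleting coordinates preserves thinness. Thus $\mathsf S(r-1,k+1)$ applies to the projection of $\cG$ onto this hyperplane. Every $g\in\cG$ is a nonnegative combination of $e_i$ and its projection, and the claim follows.

\medskip\noindent\textbf{Case 2: $k\le1$, $\bar A(\bar g)=0$ and $\bar g\notin\ker\bar A$.}
Since $\bar g$ minimizes $\bar A$ on the orthant, the vector $\bar A\bar g$ is nonnegative. Its support $J$ is nonempty, and $\bar g$ vanishes on $J$. Write $g=g'+g''$, where $g''$ is the part of $g$ on $J$, and let $s_g=\|g''\|_1\to0$.

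Restricting a form to a subspace cannot increase its number of nonpositive eigenvalues. So $\mathsf S(r-|J|,k)$ supplies vectors $\phi(g')$ and, if $k=1$, a vector $p$ for the variable $x_1$. We can make $\|p\|_2=1$ by adding a component orthogonal to all these vectors. If $k=0$, put $p=0$. Define
\[
\psi(g)=\phi(g')-Cs_g\,p .
\]
For $k=1$, (\ref{eq:upper}) gives $\langle p,\psi(g)\rangle\le-\ell_1(g')-Cs_g\le-\ell_1(g)$, as required. Next, $\|\phi(g')\|_2^2\le A(g')\to0$. Hence, uniformly over $g,h\in\cG$,
\[
\langle\psi(g),\psi(h)\rangle\le A(g',h')+o(1)\,(s_g+s_h).
\]
On the other hand, with $\gamma=\frac12\min_{j\in J}(\bar A\bar g)_j>0$, we eventually have
\[
A(g,h)-A(g',h')=A(g'',h)+A(g',h'')\ge\gamma\,(s_g+s_h).
\]
Thus $p$ and the $\psi(g)$ certify the claim.

\medskip\noindent\textbf{Case 3: $k\le1$ and $\bar A(\bar g)>0$.}
After localization, $\bar A$ is entrywise positive. This settles $k=0$. Let $k=1$. The gradient of $\sqrt A$ is uniformly bounded on $\R^r_+\setminus\{0\}$, so after enlarging $C$ this function is $C$-Lipschitz on the orthant for $\|\cdot\|_1$. Raise every coefficient of $\ell_1$ that is below $-C$ to $-C$. If $y=y'+y''\ge0$, where $y''$ is the part on the altered coordinates, the new form has the value
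\[
\ell_1(y')-C\|y''\|_1\le\sqrt{A(y')}-C\|y''\|_1\le\sqrt{A(y)}.
\]
So $Q$ remains nonnegative, and we may assume that $\ell_1\to\bar\ell$.

If $\bar\ell(\bar g)\le0$, assign the scalar $1$ to $x_1$ and the scalar $-\frac12\bar A(\bar g)^{1/2}$ to every $g\in\cG$. This is eventually a certificate. If $\bar\ell(\bar g)>0$, then $0\le\ell_1\le\sqrt A$ on a fixed neighborhood of $\bar g$. In the identity
\[
Q=(x_1-\ell_1(y))^2+\big(A(y)-\ell_1(y)^2\big),
\]
the last form is therefore nonnegative on that neighborhood. Its limit is a perturbation of $\bar A$ of rank one, so it has at most two nonpositive eigenvalues. The local version of $\mathsf S(r,0)$ completes this case.

\medskip
Now let $k=2$, so that $\bar A\succ0$. Write $\|y\|=\sqrt{A(y)}$ and $q(x)=x_1^2+2\mu x_1x_2+x_2^2$, where $\mu\ge-1$. For a given $y$, nonnegativity of $Q(\cdot,y)$ on $\R^2_+$ is equivalent to
\begin{equation}\label{eq:star}
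x_1\ell_1(y)+x_2\ell_2(y)\le\sqrt{q(x)}\,\|y\|\qquad\text{for all }x\ge0 .
\end{equation}
If $\mu>1$, we lower it to $1$, which preserves (\ref{eq:star}) by (\ref{eq:upper}). So $\mu=\cos\theta$ with $\theta\in[0,\pi]$. The ratios $\ell_a(\bar g)/\|\bar g\|$ are at most one. Up to a subsequence and a swap of $x_1$ and $x_2$, one of the following cases occurs.

\medskip\noindent\textbf{Case 4: both ratios tend to one.}
For $x\ge0$ with $x_1+x_2=1$, let $y(x)$ minimize $Q(x,\cdot)$ over the orthant. The optimality conditions say that
\[
A(y(x),y)\ge x_1\ell_1(y)+x_2\ell_2(y)\qquad\text{for }y\ge0,
\]
with equality at $y=y(x)$. The equality and (\ref{eq:upper}) give $\|y(x)\|\le1$. Taking $y=\bar g$ gives $A(y(x),\bar g/\|\bar g\|)\ge1-o(1)$. Hence $y(x)-\bar g/\|\bar g\|\to0$ uniformly in $x$.

Choose $i$ with $\bar g_i>0$. Eventually the constraint $y_i\ge0$ is inactive at every $y(x)$. By convexity in $y$, the form $Q$ stays nonnegative when this constraint is dropped. (For $x=0$ this is immediate.) Completing the square in $y_i$ writes $Q$ as a square plus a form that is nonnegative on $\R^2_+\times\R^{r-1}_+$. The $y$-block of that form is a Schur complement of $A$ and has a positive definite limit. So $\mathsf S(r-1,2)$ applies.

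\medskip\noindent\textbf{Case 5: $\ell_1(\bar g)/\|\bar g\|$ stays below a fixed number less than one.}
For $y\ge0$ near $\bar g$ we have $y\ge\bar g/2$, and hence $\ell_1(y)\le\frac12\ell_1(\bar g)+\|y-\bar g/2\|$. After localization, we may therefore assume that
\[
\ell_1(y)\le\cos\gamma\,\|y\|\qquad\text{for all }y\ge0,
\]
with a fixed $\gamma\in(0,\pi/2)$. Put $\eta=1-\cos\gamma$. If $b_1,b_2$ are unit vectors in the plane at angle $\theta$, then $\sqrt{q(x)}=\|x_1b_1+x_2b_2\|_2$. The Cauchy--Schwarz inequality thus gives
\begin{equation}\label{eq:cs}
x_1\cos\alpha+x_2\cos(\theta-\alpha)\le\sqrt{q(x)}\qquad\text{for all }\alpha\in\R,\ x\in\R^2 .
\end{equation}
If $\theta<\gamma$, we raise $\theta$ to $\gamma$, which preserves (\ref{eq:star}) by (\ref{eq:cs}) with $\alpha=\gamma$. Now $\theta\in[\gamma,\pi]$, so
$\cos(\theta-\gamma)-\mu=2\sin(\theta-\frac\gamma2)\sin\frac\gamma2\ge\eta$. Using (\ref{eq:cs}) with $\alpha=\gamma$ again, we find that
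\begin{equation}\label{eq:suff}
\text{(\ref{eq:star}) holds at every $y\ge0$ with }\ell_2(y)\le(\mu+\eta)\|y\| .
\end{equation}

\emph{First, we make $\ell_2$ bounded.} Let $C'=C(1+4/\eta)$, and raise every coefficient of $\ell_2$ that is below $-C'$ to $-C'$. Write $y=y'+y''\ge0$, with $y''$ on the altered coordinates. If $x_2\ge\eta x_1/2$, the new left side of (\ref{eq:star}) is at most
\begin{align*}
\sqrt{q(x)}\,\|y'\|+(Cx_1-C'x_2)\|y''\|_1
&\le\sqrt{q(x)}\,\|y\|+(2Cx_1+Cx_2-C'x_2)\|y''\|_1\\
&\le\sqrt{q(x)}\,\|y\|,
\end{align*}
where we used $\sqrt{q(x)}\le x_1+x_2$. In particular, $\ell_2(y)\le\|y\|$ still holds. If $x_2<\eta x_1/2$, the left side is therefore at most
\[
((1-\eta)x_1+x_2)\|y\|\le(x_1-x_2)\|y\|\le\sqrt{q(x)}\,\|y\| .
\]
So (\ref{eq:star}) is preserved, and we may assume that $\ell_2\to\bar\ell$ and $\mu\to\bar\mu$.

\emph{Second, we bound $\ell_2$ from below near $\bar g$.} If $\bar\ell(\bar g)\le\bar\mu\,\bar A(\bar g)^{1/2}$, add a fixed positive multiple of $\sum_iy_i$ to $\ell_2$ so that the new limit satisfies $\bar\ell(\bar g)=(\bar\mu+\eta/2)\bar A(\bar g)^{1/2}$. By (\ref{eq:suff}), (\ref{eq:star}) then still holds near $\bar g$. Whether or not this change was needed, there is now a fixed neighborhood $\mathcal V$ of $\bar g$ in the orthant on which (\ref{eq:star}) holds and $\ell_2(y)>\mu\|y\|$.

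\emph{Third, we drop the constraint $x_2\ge0$.} Take $y\in\mathcal V$ and rescale it to $\|y\|=1$. Then $\ell_2(y)=\cos\varphi$ with $0\le\varphi<\theta$. We claim that $\ell_1(y)\le\cos(\theta-\varphi)$. For $\varphi>0$, apply (\ref{eq:star}) at $x=(\sin\varphi,\sin(\theta-\varphi))$, where
\[
\sqrt{q(x)}=\sin\theta=\sin\varphi\cos(\theta-\varphi)+\cos\varphi\sin(\theta-\varphi).
\]
For $\varphi=0$, apply it at $x=(t,1)$ and compare the first-order terms as $t\downarrow0$. The claim and (\ref{eq:cs}) with $\alpha=\theta-\varphi$ show that $Q(x,y)\ge0$ for all $x_1\ge0$ and all real $x_2$.

Completing the square in $x_2$ now gives
\[
Q=(x_2+\mu x_1-\ell_2(y))^2+Q'(x_1,y),
\]
with $Q'$ nonnegative on $\R_+\times\mathcal V$. The $y$-block of $Q'$ is $A-\ell_2^2$. Its limit $\bar A-\bar\ell^{\,2}$ has at most one nonpositive eigenvalue, so the local version of $\mathsf S(r,1)$ finishes the proof.
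\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:no}}

We use conic duality in the following form. A nonempty spectrahedral shadow can be written as $\{\pi(w):\cM(w)\succeq0\}$ with $\pi$ affine and $\cM$ strictly feasible. To achieve this, restrict $w$ to the affine hull of the feasible set and remove the common kernel of the matrices. Append a constant diagonal entry $1$ to $\cM$. Then an affine function $a$ is nonnegative on the shadow if and only if
\begin{equation}\label{eq:farkas}
a(\pi(w))=\langle\Lambda,\cM(w)\rangle\ \text{ for all }w,\qquad\text{for some }\Lambda\succeq0 .
\end{equation}
In particular, the affine functions that are nonnegative on a shadow form a shadow.

By (\ref{eq:dual}), $\beta\cZ$ is the domain of the convex conjugate of $Y\mapsto p^*(Y)$. Given a formulation (\ref{eq:formulation}), it is thus the set of $Z$ for which some function $s-\langle Z,Y\rangle+\text{const}$ is nonnegative on the feasible set. This makes $\cZ$ a shadow. So we assume that $\cZ$ is a shadow and derive a contradiction.

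Let $X'$ consist of the five given rows, and let $\Gamma=(X'X'^\top)^{-1}$. The least value of $\|u\|_2^2$ with $X'u=\xi$ is $\Gamma(\xi)$. Writing $\xi=\xi_+-\xi_-$, the sign condition gives
$\Gamma(\xi)=\Gamma(\xi_+)+\Gamma(\xi_-)-2\Gamma(\xi_+,\xi_-)\ge\Gamma(\xi_+)$.
Hence the members of $\cZ$ supported on these rows and on $c'$ given columns form the set
\begin{equation}\label{eq:section}
\{Z\in\R^{5\times c'}:\ \Gamma-ZZ^\top\text{ is copositive}\}.
\end{equation}
Let $\cZ'$ be this set for $c'=3$. It is a linear section of $\cZ$, and so a shadow.

\medskip\noindent\textbf{Step 1: uniform sums of squares.}
For a finite-dimensional space $\cU$ of semialgebraic functions on $(0,\infty)^5$, let $\Sigma(\cU)$ be the cone of functions that agree almost everywhere with a sum of squares from $\cU$. Write $\xi=(x,y)\in\R^3\times\R^2$ and complete the square:
\[
\Gamma(\xi)=\|v(\xi)\|_2^2+B(y),\qquad v(\xi)=Rx+R'y\in\R^3,
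\]
where $R$ is invertible and $B\succ0$. Define
\begin{equation}\label{eq:fz}
\begin{aligned}
f_Z(\xi)&=\Gamma(\xi)+\|v(\xi)\|_2^2-2v(\xi)^\top Z^\top\xi\\
&=\Gamma(\xi)-\|Z^\top\xi\|_2^2+\|v(\xi)-Z^\top\xi\|_2^2 .
\end{aligned}
\end{equation}
For each $\xi>0$, this is affine in $Z$ and nonnegative on $\cZ'$. Select a multiplier $\Lambda(\xi)$ in (\ref{eq:farkas}) semialgebraically. If $Z=\pi(w)$ with $\cM(w)\succeq0$, then $f_Z(\xi)=\|\cM(w)^{1/2}\Lambda(\xi)^{1/2}\|_F^2$. Thus $f_Z\in\Sigma(\cU_0)$ for all $Z\in\cZ'$, where $\cU_0$ is spanned by the entries of $\Lambda(\xi)^{1/2}$.

\medskip\noindent\textbf{Step 2: passing to homogeneous functions.}
A \emph{scaling} $\Phi_t$ multiplies a given subset of the coordinates by $t>0$. A function $h$ is \emph{homogeneous} for it if $h\circ\Phi_t=t^\gamma h$ for some $\gamma\in\mathbb Q$ and all $t>0$.

\begin{lemma}\label{lem:scale}
Suppose that $\cU$ is spanned by functions that are homogeneous for each of a finite, possibly empty, list of scalings. Let $\Phi_t$ be another scaling. There is a finite-dimensional space $\cU'$, spanned by semialgebraic functions that are homogeneous for the list and for $\Phi_t$, with the following property. If $f_t\in\Sigma(\cU)$ for small $t$ and $f_t\circ\Phi_t\to f$ pointwise as $t\downarrow0$, then $f\in\Sigma(\cU')$. Moreover, $\Sigma(\cU')$ is closed under pointwise limits of sequences.
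\end{lemma}

\begin{proof}
For $h\in\cU$ and each $\xi$, consider the leading exponent of $h(\Phi_t\xi)$ as $t\downarrow0$, taken to be $+\infty$ if the function vanishes for small $t$. It takes finitely many values. Let $\ord(h)$ be the least value taken on a set of positive measure. If $\ord(h)$ is finite, then $t^{-\ord(h)}h\circ\Phi_t$ converges almost everywhere. Call the limit $h^\circ$, and set it to zero where no finite limit exists. This function is semialgebraic and nonzero on a set of positive measure. It is homogeneous of degree $\ord(h)$ for $\Phi_t$, and it inherits the homogeneities of $h$.

Split $\cU$ into subspaces according to the degrees for the given list. In each, choose a basis adapted to the filtration by the subspaces $\{h:\ord(h)\ge\gamma\}$. Let $h_1,\dots,h_s$ be the basis elements of finite order, and let $\cU'$ be spanned by the entries of $b=(h_1^\circ,\dots,h_s^\circ)$. These entries are linearly independent modulo null functions. For those with the same degrees, this follows from the choice of an adapted basis. Those with different degrees lie in different joint eigenspaces of the scalings.

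Fix a sequence $t\downarrow0$, and let $b_t=(t^{-\ord(h_j)}h_j\circ\Phi_t)_j$. At almost every $\xi$, the basis elements of infinite order eventually vanish at $\Phi_t\xi$. So there are matrices $S_t\succeq0$ such that, for almost every $\xi$, eventually
\[
f_t(\Phi_t\xi)=b_t(\xi)^\top S_t\,b_t(\xi).
\]
The $S_t$ are bounded. Otherwise a limit of $S_t/\|S_t\|_F$ would be a nonzero $S\succeq0$ with $b^\top Sb=0$ almost everywhere, contradicting independence. A limit point $S$ of the $S_t$ gives $f=b^\top Sb$ almost everywhere. The same argument with $b_t=b$ proves closedness.
\end{proof}

Let $\mathcal F$ be the family of all copositive forms
\[
f(x,y)=x^\top Kx-2x^\top K'y+B(y),
\]
with $B$ as in Step 1. Suppose first that $f\in\mathcal F$ is strictly copositive. Put $\Delta(x,y)=R^{-\top}(Kx-2K'y)$, and define $Z_t\in\R^{5\times3}$ by
\[
Z_t^\top(x,ty)=v(x,ty)-\tfrac12t^2\Delta(x,y).
\]
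Substituting in (\ref{eq:fz}) gives
\begin{align*}
f_{Z_t}(x,ty)&=t^2f(x,y)+t^3(R'y)^\top\Delta(x,y),\\
(\Gamma-Z_tZ_t^\top)\big((x,ty)\big)&=f_{Z_t}(x,ty)-\tfrac14t^4\|\Delta(x,y)\|_2^2 .
\end{align*}
So $Z_t\in\cZ'$ for small $t$, and $t^{-2}f_{Z_t}(x,ty)\to f(x,y)$. Lemma~\ref{lem:scale}, applied to the scaling of $y$, gives a single space $\cU_1$ such that $\Sigma(\cU_1)$ contains all these $f$. Every $f\in\mathcal F$ is a limit of the strictly copositive forms $f+\epsilon\|x\|_2^2$, so $\mathcal F\subseteq\Sigma(\cU_1)$.

The family $\mathcal F$ is invariant under the scalings of $x_1$, $x_2$ and $x_3$. Apply Lemma~\ref{lem:scale} to each in turn, with $f_t=f\circ\Phi_t^{-1}$. We obtain $\mathcal F\subseteq\Sigma(\cU)$, where $\cU$ is spanned by functions that are homogeneous in $x_1$, $x_2$, $x_3$ and $y$ separately.

Use polar coordinates $y=\rho\,\omega(s)$ for the inner product $B$, so that $B(\omega(s),\omega(s'))=\cos(s-s')$. The functions spanning $\cU$ have the form
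\begin{equation}\label{eq:monomial}
x_1^{\alpha_1}x_2^{\alpha_2}x_3^{\alpha_3}\rho^\gamma\,\chi(s),\qquad\alpha_1,\alpha_2,\alpha_3,\gamma\in\mathbb Q .
\end{equation}
The finitely many functions $\chi$ are semialgebraic in $\omega$. They are therefore all smooth on some open interval $\mathcal I$ of angles inside the quadrant. Let $\mathcal E$ be the span of their restrictions to $\mathcal I$. We shift the angle so that $0\in\mathcal I$.

\medskip\noindent\textbf{Step 3: a family of test forms.}
Define linear forms $l_\pm(y)=B(\omega(\pm\epsilon),y)$ and $l(y)=B(\omega(0),y)+C\epsilon(y_1+y_2)$. Here $C$ is a constant large enough that $l\ge l_\pm$ on the quadrant for all small $\epsilon>0$. With $z=x_1-x_2+x_3$, let
\[
f^\epsilon(x,y)=z^2+B(y)-2x_1l_+(y)+2x_2l(y)-2x_3l_-(y).
\]
For every number $\tau$,
\[
f^\epsilon=(z-\tau)^2+(B(y)-\tau^2)+2x_1(\tau-l_+)+2x_2(l-\tau)+2x_3(\tau-l_-).
\]
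With $\tau=\max(l_+(y),l_-(y))$, each term is nonnegative on the orthant. So $f^\epsilon\in\mathcal F$. Consequently $f^\epsilon=\|\mathbf h\|_2^2$ for a vector $\mathbf h$ of functions from $\cU$. By continuity this identity holds at all points with $x,\rho>0$ and $s\in\mathcal I$.

Fix $s\in\mathcal I$. We have $\|\mathbf h\|_2\le\text{const}\cdot(x_1+x_2+x_3+\rho)$. It follows that every exponent vector $(\alpha_1,\alpha_2,\alpha_3,\gamma)$ occurring in $\mathbf h$ is nonnegative and has sum one. Indeed, otherwise some linear functional would have a unique maximum over the occurring exponents, larger than its maximum over the standard simplex. The bound would then fail along the corresponding monomial curve. Thus
\[
\mathbf h=\sum_{0\le\gamma\le1}\rho^\gamma\,\mathbf h_\gamma(x),
\]
where the sum is finite and $\mathbf h_\gamma$ is a homogeneous polynomial of degree $(1-\gamma)D$ in the variables $\zeta_a=x_a^{1/D}$, for a common denominator $D$.

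On the plane $z=0$ we have $f^\epsilon=\mathcal O(\rho)$ as $\rho\to0$. Hence $\mathbf h_\gamma$ vanishes on the positive part of that plane for every $\gamma<\frac12$. The polynomial $z=\zeta_1^D-\zeta_2^D+\zeta_3^D$ defines a smooth projective plane curve, so it is irreducible. By B\'ezout's theorem it divides each of these $\mathbf h_\gamma$. Comparing degrees, we obtain
\[
\mathbf h_\gamma=0\quad\text{for }0<\gamma<\tfrac12,\qquad\mathbf h_0=z\,\mathbf a(s).
\]
Also $\mathbf h_1=\mathbf b(s)$ does not depend on $x$. The coefficients of $\rho^0$ and $\rho^2$ in $f^\epsilon=\|\mathbf h\|_2^2$ show that $\mathbf a(s)$ and $\mathbf b(s)$ are unit vectors. Put $\tau_\epsilon(s)=-\langle\mathbf a(s),\mathbf b(s)\rangle\le1$. The coefficient of $\rho^1$ gives
\[
x_1(\tau_\epsilon-l_+)+x_2(l-\tau_\epsilon)+x_3(\tau_\epsilon-l_-)=\tfrac12\|\mathbf h_{1/2}(x)\|_2^2\ge0
\]
for all $x>0$, where the linear forms are evaluated at $\omega(s)$. Therefore, with $C'$ independent of $\epsilon$ and $s$,
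\begin{equation}\label{eq:sandwich}
\max\{\cos(s-\epsilon),\cos(s+\epsilon)\}\le\tau_\epsilon(s)\le\min\{1,\ \cos s+C'\epsilon\},\qquad s\in\mathcal I .
\end{equation}

\medskip\noindent\textbf{Step 4: the contradiction.}
The vectors $\mathbf a$ and $\mathbf b$ are the coefficients of the monomials $x_1$ and $\rho$ in $\mathbf h$, so their entries lie in $\mathcal E$ by (\ref{eq:monomial}). Hence all the functions
\[
\sigma_\epsilon(s)=\frac{\tau_\epsilon(s)-\cos s}{\epsilon}
\]
lie in one finite-dimensional space of smooth functions on $\mathcal I$, spanned by $\cos s$ and the products of two elements of $\mathcal E$. By (\ref{eq:sandwich}) they take values in $[-1,C']$. Along a sequence $\epsilon\downarrow0$ they thus converge to a member $\sigma$ of that space. Passing to the limit in (\ref{eq:sandwich}) gives
\[
\sigma(0)=0,\qquad\sigma(s)\ge|\sin s|\quad\text{for }s\in\mathcal I .
\]
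No such function is differentiable at $0$. This contradiction proves the theorem. \qed

\subsection{Extensions to other loss functions and to CNNs}

The proof of Theorem~\ref{thm:sdp} shows that $\Omega_1=\Omega$ when $r\le4$. For $L\ge(2\kappa)^{C_r}$, it shows that $\Omega_L(F)=\Omega(F)$ whenever $\rank(F)\le2$. Case (i) therefore holds with any continuous nonnegative loss $\mathcal L(F)$ in place of the squared loss. Case (ii) holds for any such loss with $\mathcal L(F\Pi)\le\mathcal L(F)$ for all $F$, where $\Pi$ is an orthogonal projector of rank at most two. This includes every loss with $c\le2$. It also includes the three-class softmax cross-entropy, with $\Pi=I-\frac13\mathbf 1\mathbf 1^\top$. The constraints and the penalty in (\ref{eq:sdp}) are unchanged, and only the loss term is replaced.

The same proof uses only one property of the feature map $u\mapsto(Xu)_+$: it is linear on each cone of the subdivision. A convolutional network with global average pooling has the feature map $u\mapsto\sum_k(X_ku)_+$, where the $X_k$ are the patch matrices. Theorem~\ref{thm:sdp} thus holds for it with $H_i=\sum_k(X_kG_i)_+$, where the subdivision, $r$ and $\kappa$ are those of the stacked patch matrix. In particular, filters with at most four weights give an exact SDP for any number of outputs.

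\end{document}
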